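# On the Random Finite-State Protocols That Can Be Simulated at the Shannon Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulating an interactive protocol over a channel of Shannon capacity $C$ takes, to first order, at least $H/C$ channel uses, where $H$ is the entropy of the transcript. This paper determines which irreducible finite-state families attain this limit, when the transmission functions are drawn independently at random and the order of speakers is predetermined. The answer is a decidable algebraic condition, called solvability. A solvable family attains the limit over every binary-input memoryless channel with $C>0$. Any other family stays bounded away from it over every such channel with $0<C<1$, whatever coding scheme is used. The converse rests on a fact about arbitrary protocols with independent inputs: a scheme that approaches the limit over a noisy channel yields a noiseless scheme with a sublinear expected number of rounds, which reveals a sublinear amount of information beyond the transcript.

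## I. Introduction

In one-way communication, a memoryless source with $h$ bits of entropy per symbol can be conveyed over a channel of capacity $C$ at any rate below $C/h$ symbols per channel use, and at no higher rate. We refer to $C/h$ as the *Shannon limit*. It is attained by long block codes, which the transmitter can use because she knows in advance everything she wants to say.

In interactive communication she does not. Suppose that Alice and Bob take turns moving a token on a small board. Each has a private plan, which specifies a move for every time and every square, and they wish to learn the path of the token. Alice cannot encode many moves together, since she does not know on which squares she will have to make them. She could send her moves for all squares, but most of this information would be wasted. If she sends one move at a time, she loses the benefit of block coding.

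Protocols of this kind were introduced by Ben-Yishai, Kim, Oshman and Shayevitz [1] under the name *finite-state protocols*. They showed that the difficulty can sometimes be avoided. If the position of the token at widely spaced times can be found cheaply, then the segments in between can be played in parallel and protected by block codes. In this way they attained Shannon capacity for all two-state protocols, and for almost all members of families satisfying two sufficient conditions. They also exhibited a protocol on which their methods fail. They left open how far capacity can be attained by other methods, and whether it is ever out of reach on a given channel.

We settle both questions for irreducible families with independently drawn transmission functions, which is the "almost all" setting of [1]. We define a property called *solvability*, which involves neither the channel nor the probabilities of the transmission functions, and which can be checked by a finite computation. Solvable families attain the Shannon limit over every binary-input channel of positive capacity. All other families miss it over every binary-input channel with $0<C<1$. Thus a family that attains the limit over one noisy channel attains it over all of them.

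The coding scheme alternates between two operations. The parties exchange whatever is certain to appear in the transcript, given their partial knowledge of the state. They then use this information to learn more about the state at widely spaced times. The process either produces the transcript or gets stuck, and most of our work goes into showing that when it gets stuck, every other scheme fails as well. We first show that a scheme near the Shannon limit can rarely react to what it has just received, so that it can be imitated in few rounds. We then show that a family on which the process gets stuck needs either linearly many rounds or a linear amount of wasted information.

Section II formulates the problem and reviews earlier work. Section III defines solvability and states the main theorem. Section IV presents the coding scheme, and Sections V and VI prove the converse. Section VII applies the criterion, and Section VIII concludes. Two lemmas are proved in the appendices.

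## II. The Interactive Communication Problem

A protocol of length $n$ generates a *transcript* $T=(\tau_1,\dots,\tau_n)\in\{0,1\}^n$. Each $\tau_i$ is a function of the earlier bits. This *transmission function* is known only to Alice for odd $i$, and only to Bob for even $i$. We write $A$ and $B$ for the two parties' lists of functions, and assume throughout that $A$ and $B$ are random and independent. Logarithms are to base two.

The parties communicate in both directions over a memoryless channel $W$ without feedback. The input is binary and the output alphabet is arbitrary. Let $C$ be the Shannon capacity, and let $d$ be the total variation distance between the output laws $W_0$ and $W_1$. The channel is *noisy* if $0<C<1$, or equivalently if $0<d<1$.

As in [1], a *coding scheme* uses the channel $N$ times, with a predetermined order of speakers. Each channel input is a function of the speaker's list and of the outputs that the speaker has received. At the end both parties estimate $T$. The error probability $P_e$ is the probability, over the noise and over $(A,B)$, that either estimate is wrong. Randomized schemes are no better, since their coins can be fixed. A rate $R$ is achievable if there are schemes with $N\le n/R$ and $P_e\to0$. The supremum of the achievable rates is denoted by $\bar C_{\mathsf I}$.

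For a uniformly drawn member of a family, Markov's inequality shows that $P_e\to0$ if and only if the maximal error probability vanishes on a $1-o(1)$ fraction of the family. Also, $\bar C_{\mathsf I}$ is always an upper bound on the worst-case interactive capacity of the family.

We also need a noiseless model. A *conversation* is a sequence $\Pi$ of messages from finite alphabets, sent by Alice in odd rounds and by Bob in even rounds. The law of each message depends only on the sender's input and on the earlier messages. The number of rounds $\rho$ is bounded but may depend on the messages, and $\Pi^t$ denotes the messages of the first $t$ rounds. The conversation *computes $T$ with error $\epsilon$* if some function of $\Pi$ equals $T$ with probability at least $1-\epsilon$. Its *leakage* is
$$\operatorname{Leak}(\Pi)\triangleq I(A,B;\Pi\mid T).$$

The probability of any value of $\Pi^t$ given $(A,B)$ is a function of $A$ times a function of $B$. Hence $A$ and $B$ remain independent given $\Pi^t$ and any event of the form $\{A\in\mathcal X,B\in\mathcal Y\}$, and a message of one party does not change the conditional law of the other's input. We call this the *product property*. It also holds for $T$, and for the sequence of all channel outputs of a coding scheme.

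### A. Background

Schulman [3] proved that every protocol can be simulated at a positive rate, and an explicit fraction of capacity was obtained in [4] for all binary memoryless symmetric channels. For the binary symmetric channel with small crossover probability $\varepsilon$, Kol and Raz [5] achieved rate $1-O(\sqrt{H(\varepsilon)})$ for alternating protocols. They also proved an upper bound of $1-\Omega(\sqrt{H(\varepsilon)})$, using protocols that do not alternate. Haeupler [6] achieved $1-O(\sqrt\varepsilon)$. For arbitrary orders of speakers and large alphabets, the rate stays bounded away from one [7].

For restricted protocols, capacity was attained in [2] for first-order Markovian protocols, and this was extended in [1]. Haeupler and Velingker [8] showed that long messages suffice for rate $1-\Theta(H(\varepsilon))$. Theorem 2 below goes in the opposite direction.

Several of our tools have earlier sources. Vertical simulation, state lookahead and the disclosure of short margins come from [1], [2]. The equivalence relation in Section III-A is a common part in the sense of Gács and Körner [11], and appears in Kushilevitz's study of private computation [10]. Tesson and Thérien [12] classified algebraically the cost of computing the final state of an automaton. That cost does not decide our question (see Example 2). Lemma 4 is in the spirit of the bounds of Gowers and Viola [13] on interleaved products. Noiseless imitation of a noisy channel was studied by Braverman and Mao [9]. The last step of Section VI adapts a covering argument used in estimating sortedness [14].

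## III. Finite-State Protocols and Solvability

**Definition 1.** A *finite-state family* is given by a set of $M$ states, an initial state $s_0$, a state-advance function $\eta$, and two nonempty sets $F_A,F_B$ of functions from states to bits. The transcript is generated by
$$\tau_i=\psi_i(s_{i-1}),\qquad s_i=\eta(s_{i-1},\tau_i).$$
The $\psi_i$ are independent. For odd $i$ they have a law $\mu_A$ with support $F_A$, and for even $i$ a law $\mu_B$ with support $F_B$.

We write $\mu$ for either law. We attach to each state the identity of the next speaker, and discard the pairs that cannot be reached from $s_0$. The state space is then $S=S_A\sqcup S_B$, with $|S_A|,|S_B|\le M$. The family is *irreducible* if every state of $S$ can lead to every other. In that case $h\triangleq\lim H(T)/n$ exists. We assume $h>0$, since otherwise the transcript is constant.

A transmission function is called a *letter*, and a sequence of letters of alternating ownership is a *word*. We put $s\cdot\psi\triangleq\eta(s,\psi(s))$, and extend this notation to words and to sets of states. Sets of states are always nonempty subsets of $S_A$ or of $S_B$, and words always begin with a letter of the appropriate party. Maps are composed from left to right.

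### A. What can be said without knowing the state

Suppose that the state is only known to lie in a set $K$. Link two letters if they give the same bit at some $s\in K$, and let $[\psi]_K$ be the connected component of $\psi$. The speaker can announce $[\psi]_K$ without waste, because the transcript will reveal it whichever state of $K$ is the true one. The next state is then known to lie in
$$K\circ\psi\triangleq\{s\cdot\psi' : s\in K,\ \psi'\in[\psi]_K\}.$$
For a word $w=\psi_1\cdots\psi_k$, put $K_0=K$ and $K_i=K_{i-1}\circ\psi_i$, and define
$$K\circ w\triangleq K_k,\qquad [w]_K\triangleq[\psi_1]_{K_0}\times\dots\times[\psi_k]_{K_{k-1}}.$$
We call $[w]_K$ the *box* of $w$ from $K$. For a single state, $[w]_s$ is the set of words that have the same transcript from $s$ as $w$ does, and $\{s\}\circ w=\{s\cdot w\}$.

**Lemma 1.**

1. The boxes from $K$ partition the words of each length. All words in a box have the same sets $K_i$, and $K\circ w=\{s\cdot w':s\in K,\ w'\in[w]_K\}$.
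2. If $K'\subseteq K$, then $[w]_{K'}\subseteq[w]_K$ and $K'\circ w\subseteq K\circ w$.
3. Any two words in a box from $K$ are joined by a chain of words in that box, in which consecutive words have the same transcript from some $s\in K$.

*Proof.* The first two parts follow by induction on the length. For the third, we show by induction on $i$ that a chain can replace the $i$th letter by any other letter of its component. It suffices to replace $\psi_i$ by a letter that agrees with it at some $u\in K_{i-1}$. Write $u=s\cdot w'$, with $s\in K$ and $w'$ in the box of the first $i-1$ letters. Change these letters to $w'$, by induction. Then replace $\psi_i$, which preserves the transcript from $s$, and change the first $i-1$ letters back. ∎

A collection $\mathcal K$ of sets is a *closed class* if it is closed under $K\mapsto K\circ\psi$ and each of its members leads to every other.

### B. What can be learned about a distant state

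Fix a closed class $\mathcal K$, and let $r$ be the minimum of $|K\cdot w|$ over $K\in\mathcal K$ and all words $w$. A *frame* is a pair of the form $(K\circ w,\,K\cdot w)$ with $K\in\mathcal K$ and $|K\cdot w|=r$.

By minimality, a word $w$ takes a frame $(K,J)$ to the frame $(K\circ w,J\cdot w)$, and it acts injectively on $J$. Moreover, for every frame $(K,J)$ and every $\tilde K\in\mathcal K$ there is a word $v$ with
$$\tilde K\circ v=K,\qquad \tilde K\cdot v=J.\tag{1}$$
Indeed, first lead $\tilde K$ to the set from which the frame was defined, and then apply the defining word. In particular, every frame leads to every other.

**Definition 2.** A *square* at a frame $(K,J)$ consists of four words $w_{jk}$, $j,k\in\{0,1\}$, in one box from $K$. Alice's letters depend only on $j$, Bob's letters depend only on $k$, and all four words map $J$ onto the same set. If $p_{jk}$ are the four bijections, the *defect* of the square is the permutation
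$$p_{00}\,p_{10}^{-1}\,p_{11}\,p_{01}^{-1}$$
of $J$. Let $\Gamma(K,J)$ be the group generated by all defects. A *marked frame* is a triple $(K,J,O)$ in which $O$ is an orbit of $\Gamma(K,J)$.

**Lemma 2.**

1. Words map orbits onto orbits, and so take marked frames to marked frames.
2. If $s,s'$ lie in one orbit, some word takes the frame to itself and $s$ to $s'$.
3. If a word takes one marked frame to another, some word takes it back.

*Proof.* Let a word take $(K,J)$ to $(K',J')$ through the bijection $p$. Prefixing this word to a square shows that $p\,\Gamma(K',J')\,p^{-1}\subseteq\Gamma(K,J)$. Since all frames lead to one another, these groups have the same order, and equality holds. This proves the first part.

The permutations of $J$ induced by words that take $(K,J)$ to itself are closed under composition, so they form a group. Appending a common suffix to a square does not change its defect, and by (1) the suffix can return the square to $(K,J)$. Hence this group contains $\Gamma(K,J)$, which proves the second part. For the third, return to the original frame and then undo the resulting permutation. ∎

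Since a defect preserves every orbit, every square satisfies
$$O\cdot p_{11}=O\cdot p_{10}\,p_{00}^{-1}\,p_{01}.\tag{2}$$
This identity will let the parties follow an orbit across a long word with $O(1)$ bits. The knowledge gained may not last, however, because the set $O\circ w$ may grow back to $K\circ w$.

**Definition 3.** A closed class $\mathcal K$ is

- *stable* if $O\circ w=K\circ w$ for some marked frame $(K,J,O)$ and some word $w$;
- *resolved* if $[\psi]_s=[\psi]_K$ for all $K\in\mathcal K$, all $s\in K$ and all letters $\psi$.

A *trap* is a closed class that is stable and not resolved. A family is *solvable* if it has no trap.

Solvability does not depend on $\mu_A,\mu_B$ beyond their supports. It is decidable: the closed classes, the frames, the quadruples of maps induced by squares, and the pairs $(O\circ w,K\circ w)$ are all found by searching finite graphs.

**Theorem 1.** *Consider an irreducible finite-state family with $h>0$.*

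1. *If the family is solvable, then $\bar C_{\mathsf I}=C/h$ for every channel with $C>0$.*
2. *If the family is not solvable, then $\bar C_{\mathsf I}<C/h$ for every noisy channel.*

The bound $\bar C_{\mathsf I}\le C/h$ is standard, and follows from (5) below.

*Remark.* The theorem extends to families with transient states and a single recurrent class of states, with the criterion applied to that class. Fix a recurrent state of Alice. For achievability, disclose the first $n^{1/4}$ letters and start the scheme at the first visit to this state. For the converse, condition on a fixed prefix that leads to it, which multiplies $P_e$ by at most a constant.

## IV. Achieving the Shannon Limit for Solvable Families

### A. A decreasing series of classes

Choose $S_\bullet\in\{S_A,S_B\}$ and a word $v_0$ that minimize $|S_\bullet\circ v_0|$. Let $\mathcal K_0$ consist of the sets reachable from $S_\bullet\circ v_0$. By monotonicity and minimality,
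$$K\circ v_0=S_\bullet\circ v_0\quad\text{for all }K\in\mathcal K_0\text{ with }K\subseteq S_\bullet.\tag{3}$$
Hence $\mathcal K_0$ is a closed class.

Given a closed class $\mathcal K$, choose a marked frame $(K^*,J^*,O^*)$ and a word $v^*$ that maximize $|O^*\circ v^*|$. Let $\mathcal K'$ consist of the sets reachable from $O^*\circ v^*$. If a word $w$ takes $(K^*,J^*,O^*)$ to itself, then $O^*\circ w\supseteq O^*$, so by maximality
$$O^*\circ wv^*=O^*\circ v^*.\tag{4}$$
By Lemma 2, every word can be extended to such a $w$. Hence $\mathcal K'$ is a closed class.

If $\mathcal K$ is not stable, then $|O^*\circ v^*|<|K^*\circ v^*|$, so the largest member of $\mathcal K'$ is smaller than the largest member of $\mathcal K$. The series $\mathcal K_0$, $\mathcal K_1=\mathcal K_0'$, $\mathcal K_2=\mathcal K_1'$, and so on, therefore reaches a stable class within $M$ terms. In a solvable family this class is resolved.

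### B. Vertical simulation

We may assume that $n=m^2$ with $m$ even, since a scheme for a longer protocol gives one for a shorter protocol. Divide the protocol into $m$ blocks of length $m$. In this section, a *message* is a noiseless transmission whose sender and length are fixed in advance.

**Lemma 3.** *Let $K_0'\subseteq K_0\subseteq S_A$ each belong to a closed class. Let $Z'$ and $Z$ be the boxes of $\psi_1\cdots\psi_n$ from $K'_0$ and from $K_0$, and let $K'_i=K'_0\circ\psi_1\cdots\psi_i$. Suppose that both parties know $Z$ and all the sets $K'_{qm}$. Then, with probability $1-o(1)$, they can learn $Z'$ using $m$ messages of total length $H(Z')-H(Z)+o(n)$. The same holds with no $Z$ given and with $H(Z)$ omitted.*

*Proof.* Let $Z_i$ and $Z_i'$ be the $i$th factors of the boxes. At step $j=1,\dots,m$, the parties know $K'_{qm+j-1}$ for every $q$. The speaker sends $(Z'_{qm+j})_q$, using a Shannon code for the law $\prod_q\mu(Z'_{qm+j})/\mu(Z_{qm+j})$, and both parties update their sets. The codeword has length at most $1+\xi'_j-\xi_j$, where
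$$\xi_j=-\sum_q\log\mu(Z_{qm+j})$$
and $\xi_j'$ is defined likewise.

The sets $K_i$ form an irreducible finite Markov chain with a deterministic start. Hence the $m$ terms of $\xi_j$ are within $2^{-\Omega(m)}$ in total variation of independent bounded variables. By Hoeffding's inequality, $\xi_j$ is within $m^{2/3}$ of its mean except with probability $2^{-\Omega(m^{1/3})}$, and the same is true of $\xi'_j$. So a fixed length of $\mathbb E\xi'_j-\mathbb E\xi_j+O(m^{2/3})$ suffices. Finally, $\sum_j\mathbb E\xi_j=H(Z)$ and $\sum_j\mathbb E\xi'_j=H(Z')$. ∎

### C. The coding scheme

*Proof of Theorem 1, part 1.* The parties first disclose the last $2\lceil n^{1/4}\rceil$ letters of every block, which we call its *margin*. This takes $o(n)$ bits. We prove the following claim by induction on $j$.

*For every $K_0\in\mathcal K_j$ containing $s_0$, the parties can learn $Z=[\psi_1\cdots\psi_n]_{K_0}$ with probability $1-o(1)$, using $O(\sqrt n)$ messages of total length $H(Z)+o(n)$.*

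For $j=0$, with probability $1-o(1)$ every margin contains $v_0$, starting at a turn of the appropriate party. By (3), the parties then know the sets at the ends of all blocks, and Lemma 3 applies.

Now assume the claim for $\mathcal K$, and let $K'_0\in\mathcal K'$ contain $s_0$. Write $K'_0=O^*\circ v$. By Lemma 1, we can choose $v$ so that $s_0\in O^*\cdot v$. Let $(K_i,J_i,O_i)$ be the marked frame to which $v\psi_1\cdots\psi_i$ takes $(K^*,J^*,O^*)$. Then $s_0\in O_0\subseteq K'_0\subseteq K_0$. The parties proceed as follows.

1. They learn the box $Z$ from $K_0$, by the induction hypothesis. This gives them every $K_i$.

2. Let $c_q$ be the midpoint of the $q$th margin, and let $c_0=0$. Fix $K^\circ\in\mathcal K$ and a word $v^\circ$ with $|K^\circ\cdot v^\circ|=r$. With probability $1-o(1)$, the first half of every margin contains a visit of $K_i$ to $K^\circ$, followed by $v^\circ$. At the end of this word $J_i=K^\circ\cdot v^\circ$. So the parties know every $J_{c_q}$.

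3. For each $q$, let $w_{11}$ be the true word between times $c_{q-1}$ and $c_q$. Let $w_{00}$ be the lexicographically first word in its box that agrees with it on the disclosed letters. Let $w_{10}$ have Alice's letters from $w_{11}$ and Bob's letters from $w_{00}$, and let $w_{01}$ have the opposite choice. By the argument of step 2, all four words map $J_{c_{q-1}}$ onto $J_{c_q}$, so they form a square. Alice sends $p_{10}$ and Bob sends $p_{01}$. For all $q$ together, this takes two messages of $O(\sqrt n)$ bits. Using (2), both parties compute $O_{c_1},O_{c_2},\dots$ in turn.

4. With probability $1-o(1)$, the second half of every margin contains a visit to $(K^*,J^*,O^*)$, followed by $v^*$. The parties can now locate this visit. By (4), at the end of $v^*$ we have $K'_i=O^*\circ v^*$. So they know $K'_i$ at the ends of all blocks, and Lemma 3 gives them the box from $K'_0$.

In steps 2 and 4 the relevant chains are finite and irreducible, so each margin fails with probability $2^{-\Omega(n^{1/4})}$. This proves the claim.

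Apply the claim to the last class of the series. By irreducibility, one of its members contains $s_0$. The class is resolved, so $Z$ and $T$ determine each other. The parties thus learn $T$ from $O(\sqrt n)$ messages of total length $hn+o(n)$.

Finally, pad each message with $n^{1/4}$ bits, and send it with a block code of any fixed rate below $C$. The error probability of such codes is exponentially small in their length [15], so the union bound completes the proof. ∎

## V. From a Noisy Channel to Few Rounds

The result of this section does not require the protocol to be finite-state.

**Theorem 2.** *Let $A$ and $B$ be independent. Suppose that a coding scheme of length $N$ has $P_e<\epsilon$ over a noisy channel, and put*
$$\Delta\triangleq NC-H(T)+2+2n\epsilon.$$
*Then for every integer $L\ge1$ there is a conversation that computes $T$ with error $2\epsilon$ and satisfies*
$$\mathbb E\rho+\operatorname{Leak}(\Pi)\le6\log(L+1)\Big\lceil\frac NL\Big\rceil+\frac{5L}{d^2}\Big(\frac2{1-d}\Big)^L\Delta.$$

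In particular, if $NC=H(T)+o(n)$ and $P_e\to0$, then letting $L$ grow slowly makes both $\mathbb E\rho$ and the leakage $o(n)$.

*Proof.* We may assume that the output alphabet is finite. Indeed, at an arbitrarily small cost in $P_e$, the encoders and decoders can be made to depend on each output only through a finite partition. If the partition is refined by the set on which $W_0$ exceeds $W_1$, then $d$ is unchanged, and $C$ can only decrease.

*Step 1: The channel inputs are predictable.* Let $X_t$ and $Y_t$ be the input and output at time $t$. Let $V_t$ be the earlier outputs received by the party who listens at time $t$. When Bob speaks,
$$C\ge I(X_t;Y_t\mid A,V_t)=I(B;Y_t\mid A,V_t)+I(X_t;Y_t\mid A,B,V_t).$$
By the chain rule and Fano's inequality, the first terms on the right sum to at least $H(T\mid A)-1-n\epsilon$. The symmetric statement holds for Alice. Since $I(A;B)=I(A;B\mid T)=0$, we have $H(T\mid A)+H(T\mid B)=H(T)$. Therefore, for any channel,
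$$0\le\sum_tI(X_t;Y_t\mid A,B,V_t)\le\Delta.\tag{5}$$

By Pinsker's inequality, an input with $\Pr(X=1)=p$ has $I(X;Y)\ge2p(1-p)d^2\ge d^2\min(p,1-p)$. So there are predictors $\tilde X_t$, each a function of $(A,B,V_t)$, with
$$\sum_t\Pr(\tilde X_t\ne X_t)\le\Delta/d^2.\tag{6}$$

*Step 2: The parties rarely react to recent outputs.* Divide the channel uses into windows of length at most $L$. Fix a window, and condition on $A$, $B$ and all outputs before it. Let $Q=\min(W_0,W_1)/(1-d)$.

A party's inputs in the window are a function of the outputs that the party receives in it. Define the party's *default inputs* as the most likely value of this function when those outputs are i.i.d. with law $Q$. Each party can compute its defaults at the start of the window. Call the window *irregular* if some actual input differs from its default.

Let $P^*$ be the law of the outputs when the default inputs are sent. Under $P^*$, the two parties receive independent sequences. Since $W_x\ge(1-d)Q$, the event that a given party's function returns its defaults has $P^*$-probability at least
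$$\omega\triangleq\big((1-d)/2\big)^L.$$

Let Bob speak at time $t$ of the window. Let $E$ be the event that Alice's inputs before $t$ are the defaults. Split $E$ into $E_1$, on which $\tilde X_t$ equals Bob's default, and the remainder $E_2$. Let $G_1$ be the event that Bob first departs from his defaults at $t$, and $G_2$ the event that he does not depart up to and including $t$.

The events $E_j$ depend only on what Alice receives before $t$, and the events $G_j$ only on what Bob receives before $t$. On their intersections all inputs before $t$ are the defaults, so the true law agrees with $P^*$ there. The predictor errs on $E_1\cap G_1$ and on $E_2\cap G_2$. Hence
$$\Pr(\tilde X_t\ne X_t)\ge P^*(E_1)P^*(G_1)+P^*(E_2)P^*(G_2)\ge\omega\,P^*(E)P^*(G_1).$$
Here $P^*(E)P^*(G_1)$ is the probability that the first departure in the window occurs at $t$. The same bound holds at Alice's times. By (6), the expected number of irregular windows is at most $\Delta/(d^2\omega)$.

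*Step 3: The conversation.* In each window, Alice samples channel outputs for all her default inputs and sends them, and Bob does the same. Each then reports the first time, if any, at which these outputs would have caused a departure from the defaults. If a time is reported, the outputs from the earliest such time onward are discarded, and the window is completed one use at a time with fresh samples.

The retained outputs $Y^N$ have the same joint law with $(A,B)$ as in the coding scheme. Given $Y^N$, the two parties' estimates are independent, and overall they agree with probability at least $1-\epsilon$. So the most likely value of Alice's estimate given $Y^N$ equals her estimate with probability at least $1-\epsilon$. It therefore equals $T$ with probability at least $1-2\epsilon$.

A window takes four rounds, and at most $L+2$ more if it is irregular. Each sampled output adds at most $C$ to $I(A,B;\Pi)$, and each report adds at most $\log(L+1)$. By Fano's inequality, $I(T;\Pi)\ge H(T)-1-2n\epsilon$. Hence
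$$\operatorname{Leak}(\Pi)=I(A,B;\Pi)-I(T;\Pi)\le\Delta+2\log(L+1)\lceil N/L\rceil+L\Delta/(d^2\omega).$$
Adding the bound on $\mathbb E\rho$ gives the theorem. ∎

## VI. Failure of All Coding Schemes for Unsolvable Families

**Theorem 3.** *If an irreducible family has a trap, then there is $c>0$ such that, for all large $n$, every conversation that computes $T$ with error $c$ satisfies*
$$\mathbb E\rho+\operatorname{Leak}(\Pi)\ge cn.$$

*Proof of Theorem 1, part 2.* Suppose that $\bar C_{\mathsf I}=C/h$. Then for every $\delta\in(0,1)$ and all large $n$, there is a scheme with $NC\le(h+\delta)n$ and $P_e<\delta$. For large $n$ it has $\Delta\le4\delta n$ and $N\le2n/C$. In Theorem 2, first choose $L$ so that the first term is at most $cn/3$. Then choose $\delta\le c/2$ so that the second term is also at most $cn/3$. This contradicts Theorem 3. ∎

The idea behind Theorem 3 is as follows. If the parties start to discuss a block while the blocks before it are still largely hidden, they cannot tell where in its orbit the state lies. In a trap, this forces them to leak information. So a conversation with little leakage must proceed roughly from left to right.

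We need two lemmas. For independent $a$ and $b$, let $\|\chi\|$ denote the $L^2$ operator norm of the map $g\mapsto\mathbb E_b[\chi(a,b)g(b)]$. The first lemma says that the position of the state within its orbit is hidden from both parties.

**Lemma 4.** *For every closed class there are $c_0,C_0>0$ with the following property. Let $(K,J,O)$ be a marked frame, $s\in O$ and $u\in S$. Let $w$ be a random word of length $k$, and put*
$$\chi(w)=\mathbf 1(s\cdot w=u)-\mathbf 1(u\in O\cdot w)/|O|.$$
*Given the box $[w]_K$, regard $\chi$ as a function of Alice's and Bob's letters. Then, averaging over the box, $\mathbb E\|\chi\|^4\le C_02^{-c_0k}$.*

The second lemma says that a hidden quantity stays hidden at a time chosen by one of the parties, however long the conversation is.

**Lemma 5.** *Let $\Pi$ be a conversation on independent inputs $a,b$. Let $f_t$ and $g_t$ be the densities of $a$ and $b$ given $\Pi^t$, relative to their prior laws. Let $|\chi(a,b)|\le1$ and $D\ge1$. Suppose that*

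- *$v_t\in[0,1]$ is a supermartingale with respect to $(b,\Pi^t)$, and vanishes when $g_t(b)>D$;*
- *for odd $t$, $y_t$ is a function of $(a,\Pi^t)$ that vanishes when $f_{t-1}(a)>D$, and $\sum_t|y_t|\le1$.*

*Then*
$$\Big|\mathbb E\sum_{t\text{ odd}}\chi(a,b)\,y_t\,v_{t-1}\Big|\le4D\|\chi\|^{2/5}.$$
*The same holds with the roles of the parties exchanged.*

The proofs appear in Appendices A and B.

*Proof of Theorem 3.* Take a marked frame that witnesses the stability of the trap. By irreducibility, it leads to a marked frame $(K_0,J_0,O_0)$ with $s_0\in O_0$. Let $Z=[\psi_1\cdots\psi_n]_{K_0}$. By Lemma 1, $Z$ is a function of $T$, and the letters are independent given $Z$.

In this proof $m$ is a large even constant. Divide the protocol into $n'=\lfloor n/m\rfloor$ blocks of length $m$ and a remainder. Block $i$ has letters $x_i=(a_i,b_i)$ and transcript $T_i$. The set, orbit and state at its beginning are $K^{(i)}$, $O^{(i)}$ and $s^{(i)}$. Let $\nu_i$ denote the law of $x_i$ given $Z$, and also its two marginals. We write $\lesssim$ for an inequality up to a factor that depends only on the family and on $m$.

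*Step 1: Two properties of a trap.* We claim that there is $\gamma_0>0$ such that, for every fixed $\gamma>0$,
$$\Pr\big(\nu_i([x_i]_{O^{(i)}})<2^{1-\gamma m}\big)=o_m(1),\tag{7}$$
$$\Pr\big(\nu_i([x_i]_{s^{(i)}})>2^{-\gamma_0m}\big)=o_m(1).\tag{8}$$
Here $o_m(1)$ tends to zero as $m\to\infty$, uniformly in $i$ and $n$.

By Lemma 2, every marked frame $(K,J,O)$ that can occur leads back to the witness. By monotonicity, it therefore has a word $w$ of bounded length with $O\circ w=K\circ w$. Now follow $O^{(i)}$ and $K^{(i)}$ under $\circ$ along the block. The first set always contains the current orbit. So the two sets become equal within $\sqrt m$ letters with probability $1-o_m(1)$, and they then stay equal. In that case $\nu_i([x_i]_{O^{(i)}})\ge\mu_{\min}^{\sqrt m}$, where $\mu_{\min}$ is the least probability of a letter. This proves (7).

Since the class is not resolved, there are $\hat K$, $\hat s\in\hat K$ and $\hat\psi$ with $[\hat\psi]_{\hat s}\ne[\hat\psi]_{\hat K}$. Extend the word $w$ above so that $O\circ w=K\circ w=\hat K$. By Lemma 1, $\hat s=s'\cdot w'$ for some $s'\in O$ and $w'\in[w]_O\subseteq[w]_K$. By Lemma 2, the current state can be moved to $s'$ without changing the frame. So at every time, some word of bounded length leads to an occurrence of $(\hat K,\hat s,\hat\psi)$. With probability $1-o_m(1)$ the block contains $\Omega(m)$ occurrences. Each contributes a factor of at most $1-\mu_{\min}$ to $\nu_i([x_i]_{s^{(i)}})$. This proves (8).

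Put $\kappa=\log(1/\mu_{\min})$, and fix $\gamma\in(0,1)$ with $3\gamma\le\gamma_0$ and $(1+\kappa)\gamma\le c_0/20$.

*Step 2: Most blocks are exposed.* Define the densities
$$\alpha_{i,t}(a)=\frac{\Pr(a_i=a\mid Z,a_{<i},\Pi^t)}{\nu_i(a)},\qquad\beta_{i,t}(b)=\frac{\Pr(b_i=b\mid Z,b_{<i},\Pi^t)}{\nu_i(b)}.$$
They equal $1$ at $t=0$ and never exceed $2^{\kappa m}$. By the product property, $\varphi_{i,t}(a,b)=\alpha_{i,t}(a)\beta_{i,t}(b)$ is the density of $x_i$ given $(Z,x_{<i},\Pi^t)$.

Let $t_i^A(a)$ be the first $t$ with $\alpha_{i,t}(a)\ge2^{\gamma m}$. It is odd or infinite. Define $t_i^B(b)$ likewise, so that it is even or infinite, and let $t_i(a,b)$ be the smaller of the two. Outside the support of $\nu_i$, put $t_i(a,b)=\infty$. When the argument is omitted, the true letters are meant. We say that block $i$ is *exposed* in round $t_i$.

Given $(Z,x_{<i},\Pi)$, the words whose transcript from $s^{(i)}$ equals the conversation's estimate of $T_i$ form a fixed set. If this set has $\nu_i$-measure at most $2^{-3\gamma m}$, then its words of final density below $2^{2\gamma m}$ have conditional probability at most $2^{-\gamma m}$. Together with (8), this gives
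$$\Pr(t_i=\infty)\le c+2^{-\gamma m}+o_m(1).\tag{9}$$

*Step 3: Leakage at the time of exposure.* Let $\delta_i=I(x_i;\Pi\mid Z,x_{<i},T_i)$. Given $(Z,x_{<i},T_i)$, the block $x_i$ is independent of the rest of the transcript. Hence $\delta_i\le I(x_i;\Pi\mid T,x_{<i})$, and
$$\sum_i\delta_i\le\operatorname{Leak}(\Pi).\tag{10}$$

For $u\in K^{(i)}$, define
$$\Lambda_u(\varphi)=\sum\big(\varphi(x)-\varphi(x')\big)^2,$$
where the sum runs over the pairs in the support of $\nu_i$ that have the same transcript from $u$. Let $\bar\Lambda$ be the average of $\Lambda_u$ over $u\in O^{(i)}$.

Fix $i$ and a word $\bar x=(\bar a,\bar b)$ of length $m$. Then $t^*=t_i(\bar x)$ is a stopping time with respect to $(Z,x_{<i},\Pi^t)$. Let $\Pi^*$ be the conversation stopped at $t^*$, and let $\varphi^*$ be the density of $x_i$ given $(Z,x_{<i},\Pi^*)$. Let $\bar\varphi$ be the $\nu_i$-average of $\varphi^*$ over each set of words with a common transcript from $s^{(i)}$. Then
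$$\delta_i\ge I(x_i;\Pi^*\mid Z,x_{<i},T_i)=\mathbb E\,D_{\mathrm{KL}}(\varphi^*\nu_i\,\|\,\bar\varphi\,\nu_i).$$
Pinsker's inequality gives
$$\mathbb E\,\Lambda_{s^{(i)}}(\varphi^*)\lesssim\delta_i.\tag{11}$$

Call $\bar x$ *typical* if $\nu_i([\bar x]_{O^{(i)}})\ge2^{1-\gamma m}$. We claim that
$$\varphi^*(\bar x)^2\lesssim\bar\Lambda(\varphi^*)\quad\text{if $\bar x$ is typical and }t^*<\infty.\tag{12}$$
Suppose, by symmetry, that $\alpha_{i,t^*}(\bar a)\ge2^{\gamma m}$. Alice's side of the box $[\bar x]_{O^{(i)}}$ has measure at least $2^{1-\gamma m}$, and $\alpha_{i,t^*}$ integrates to one. So this side contains some $a'$ with $\alpha_{i,t^*}(a')\le2^{\gamma m-1}$, and then $\varphi^*(a',\bar b)\le\varphi^*(\bar x)/2$. By Lemma 1, a chain joins $\bar x$ to $(a',\bar b)$, and each of its links appears in $\Lambda_u$ for some $u\in O^{(i)}$. The chain need not repeat a word, so the Cauchy–Schwarz inequality gives (12).

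*Step 4: Few blocks are exposed prematurely.* Let $\ell_0$ be a power of two. A *scale* is a power of two $\ell$ with $\ell_0\le\ell<i$. Let $\mathcal A_\ell(t)$ be the event that at most $\gamma\ell$ of the blocks $k\in[i-\ell,i)$ have $t_k^A\le t$, and define $\mathcal B_\ell(t)$ likewise. Let $\mathcal E(\bar x)$ be the event that $t^*<\infty$ and that $\mathcal A_\ell(t^*-1)\cap\mathcal B_\ell(t^*-1)$ holds at some scale. Call block $i$ *premature* if $\mathcal E(x_i)$ occurs.

We show that
$$\Big|\mathbb E\Big[\mathbf 1_{\mathcal E(\bar x)}\big(\Lambda_{s^{(i)}}(\varphi^*)-\bar\Lambda(\varphi^*)\big)\Big]\Big|\lesssim2^{-c_0\ell_0/20}.\tag{13}$$
The difference in parentheses equals $\sum_u\chi_u\Lambda_u(\varphi^*)$, where
$$\chi_u=\mathbf 1(s^{(i)}=u)-\mathbf 1(u\in O^{(i)})/|O^{(i)}|.$$

Expand $\mathbf 1_{\mathcal E(\bar x)}$ by inclusion and exclusion over the nonempty sets $\mathcal L$ of scales. At most $\ell$ of these sets have largest element $\ell$. Split each term according to the parity of $t^*$. By symmetry, we consider only odd $t^*$, in which case $\varphi^*=\alpha_{i,t^*}\beta_{i,t^*-1}$.

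The function $\Lambda_u(\alpha\beta)$ is a linear combination of products $\alpha(a)\alpha(a')\beta(b)\beta(b')$, and $\beta(b)\beta(b')$ is a difference of two squares of linear forms. So $\Lambda_u(\alpha\beta)$ is a linear combination of terms $y(\alpha)z(\beta)$, where $|y|\le1$ and $z$ is concave with values in $[0,1]$. The number of terms and their coefficients are $\lesssim1$. It thus suffices to bound $\mathbb E\sum_{t\text{ odd}}\chi_uy_tv_{t-1}$, where
$$y_t=y(\alpha_{i,t})\,\mathbf 1\big(t_i^A(\bar a)=t\big)\prod_{\ell'\in\mathcal L}\mathbf 1_{\mathcal A_{\ell'}(t-1)},$$
$$v_t=z(\beta_{i,t})\,\mathbf 1\big(t_i^B(\bar b)>t\big)\prod_{\ell'\in\mathcal L}\mathbf 1_{\mathcal B_{\ell'}(t)}.$$

Let $\ell=\max\mathcal L$, and condition on $Z$ and $x_{<i-\ell}$. Let $a$ and $b$ be the parties' letters in the blocks $[i-\ell,i)$. Then $\Pi$ is a conversation on $(a,b)$, with the later letters acting as private randomness. We check the hypotheses of Lemma 5.

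- Each $y_t$ is a function of $(a,\Pi^t)$, and at most one of them is nonzero.
- With respect to $(b,\Pi^t)$, the density $\beta_{i,t}$ is a martingale, and the indicators in $v_t$ are adapted and nonincreasing. Since $z$ is concave and nonnegative, $v_t$ is a supermartingale.
- On $\mathcal A_\ell(t)$ we have $f_t(a)=\prod_{k=i-\ell}^{i-1}\alpha_{k,t}(a_k)\le D$, where $D=2^{(1+\kappa)\gamma m\ell}$. Likewise $g_t(b)\le D$ on $\mathcal B_\ell(t)$.

Furthermore, $\chi_u$ is the function of Lemma 4 for a word of length $m\ell$. Apply Lemma 5, remove the conditioning, and use Jensen's inequality. The term is then at most
$$4D\big(C_02^{-c_0m\ell}\big)^{1/10}\lesssim2^{-c_0m\ell/20}$$
in absolute value. Since $m\ge2$, we have $\sum_{\ell\ge\ell_0}\ell\,2^{-c_0m\ell/20}\lesssim2^{-c_0\ell_0/20}$. This proves (13).

Both $\mathcal E(\bar x)$ and the typicality of $\bar x$ are determined by $(Z,x_{<i},\Pi^*)$. By the Cauchy–Schwarz inequality and (11)–(13),
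$$\Pr\big(x_i=\bar x,\ \bar x\text{ typical},\ \mathcal E(\bar x)\big)=\mathbb E\big[\nu_i(\bar x)\varphi^*(\bar x)\mathbf 1(\bar x\text{ typical})\mathbf 1_{\mathcal E(\bar x)}\big]\lesssim\sqrt{\delta_i+2^{-c_0\ell_0/20}}.$$

Call a block *bad* if it is premature or is never exposed, and let $n_{\rm bad}$ be the number of bad blocks. Sum the last bound over $\bar x$ and over $i$, and use (7), (9) and (10). For some constant $C_m$,
$$\frac{\mathbb E\,n_{\rm bad}}{n'}\le c+o_m(1)+C_m\sqrt{\frac{\operatorname{Leak}(\Pi)}{n'}+2^{-c_0\ell_0/20}}.\tag{14}$$

*Step 5: Counting rounds.* If block $i$ is not bad, then at every scale $\ell$, more than $\gamma\ell$ of the blocks in $[i-\ell,i)$ are exposed strictly before it. We deduce that
$$n'\le\ell_0(\rho+1)+3n_{\rm bad}/\gamma.\tag{15}$$

Arrange the blocks in groups of $\ell_0$ consecutive blocks, dropping an incomplete last group. Let $\theta_q$ be the earliest exposure time of a block of group $q$ that is not bad, or $\infty$ if there is no such block. Call $q$ *overtaken* if $\theta_q=\infty$, or if $\theta_{q'}\le\theta_q$ for some $q'>q$. Along the other groups, $\theta_q$ is finite and strictly increasing, so there are at most $\rho$ of them.

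Every overtaken group begins a run of groups in which at least a $\gamma/3$ fraction of the blocks are bad. This is clear if $\theta_q=\infty$. Otherwise take the least $q'>q$ with $\theta_{q'}\le\theta_q$, and let $i$ be a block that attains $\theta_{q'}$. Every block of the groups $q,\dots,q'$ that is exposed before $i$ is bad. Let $k$ be the first block of group $q$, and let $\ell$ be the largest power of two not exceeding $i-k$. Then $\ell$ is a scale for $i$. So these groups contain more than $\gamma\ell$ bad blocks, and at most $3\ell$ blocks in all.

Going from left to right, we can cover the overtaken groups by disjoint runs of this kind. This proves (15).

Finally, choose $m$ large, then $\ell_0$ large, and then $c$ small, so that the right side of (14) is at most $\gamma/6$ whenever $\operatorname{Leak}(\Pi)\le cn$. In that case (15) gives $\mathbb E\rho\ge n'/(2\ell_0)-1$. This is at least $cn$ if $c$ is small enough and $n$ is large. ∎

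## VII. Applying the Criterion

If all defects are trivial, then every orbit is a single state. A stable class then consists of single states, so it is resolved. Hence a family with trivial defects is solvable.

Following [1], call a set of letters *useful* if, at any two distinct states, its members take all four pairs of values. Theorem 2 of [1] assumes both usefulness and a coincidence condition on $\eta$. The second assumption can be weakened to the existence of a single recurrent class.

**Corollary 1.** *If $F_A$ and $F_B$ are useful, $h>0$, and the states have a single recurrent class, then $\bar C_{\mathsf I}=C/h$ for every channel with $C>0$.*

*Proof.* By the remark after Theorem 1, we may assume irreducibility. Two states in the same cyclic class of the state chain can be led to a common state by bit sequences of equal length. By usefulness, a single word does this. So in a frame $(K,J)$, the set $J$ has at most one state in each cyclic class. Defects preserve cyclic classes, since the four words of a square have the same length. Hence all defects are trivial. ∎

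**Example 1.** In a second-order Markovian protocol the state is $(x,y)$, the latest bits of Alice and of Bob. Let Alice send $x\oplus g(y)$ and let Bob send $y\oplus g(x)$. At each time, $g$ is drawn uniformly from the four functions on $\{0,1\}$. This family is irreducible and has $h=1$.

Every letter permutes the four states, so $\{S_A,S_B\}$ is a closed class, and its frames have $J=K$. A party's four letters form a single component, so the class is not resolved.

Let $P$ be a letter of Alice and $Q$ a letter of Bob, and let the exponent $0$ stand for the letter with $g=0$. The square $w_{jk}=P^jQ^kP^j$ has defect $(PQ)^2$. Taking $P:x\mapsto x\oplus y$ and $Q:y\mapsto y\oplus1$ gives the defect $x\mapsto x\oplus1$. Taking $P:x\mapsto x\oplus1$ and $Q:y\mapsto y\oplus x$ gives the defect $y\mapsto y\oplus1$. So $O=K$, the class is a trap, and $\bar C_{\mathsf I}<C$ for every noisy channel.

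In particular, the worst-case interactive capacity of second-order Markovian protocols is below $C$ for every noisy channel. Thus the result of [2] does not extend to the second order, and "almost all" cannot be replaced by "all" in Theorem 2 of [1].

**Example 2.** In Example 1, restrict Bob to the two constant functions $g$. His two letters now differ at every state, so a box determines them. All defects are therefore trivial, and $\bar C_{\mathsf I}=C$.

Neither method of [1] applies to this family. The final value of $x$ in a block contains an inner product of the parties' inputs, so state lookahead requires linear communication [16]. The transcripts from all four initial states determine all the letters, so exhaustive simulation requires $3/2$ bits per transcript bit.

## VIII. Concluding Remarks

Irreducible finite-state families with independently drawn transmission functions are of two kinds. In a solvable family, the transcript can be computed with $H(T)+o(n)$ bits in $O(\sqrt n)$ rounds, and at most $M$ passes of vertical simulation attain the Shannon limit. In any other family, sublinear leakage requires linearly many rounds, and every noisy channel imposes a loss in rate.

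Our proof gives only a small lower bound on this loss, and the value of $\bar C_{\mathsf I}$ for unsolvable families remains open. Nor does Theorem 1 classify families under the worst-case criterion: by Corollary 1 and Example 1, a solvable family can contain an unsolvable one with $h=1$. A worst-case classification would also have to account for unsolvable subfamilies whose low entropy may compensate for their loss.

## Appendix A: Proof of Lemma 4

Given the box, draw two independent copies of Alice's letters and two of Bob's, and combine them into four words $w_{jk}$. The fourth power of the operator norm is at most the sum of the fourth powers of the singular values. Hence
$$\mathbb E\|\chi\|^4\le\mathbb E\big[\chi(w_{00})\chi(w_{01})\chi(w_{10})\chi(w_{11})\big].\tag{16}$$

The four words can be generated one position at a time: draw a letter, and then draw a second letter from its component. The current set, together with the four injective maps $J\to S$ induced so far, is then a finite Markov chain. It starts at $\sigma_1=(K;1,1,1,1)$, and the product in (16) is a bounded function of its state at time $k$.

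Let $\mathcal Q$ be the set of quadruples of permutations of $J$ induced by squares that return to $(K,J)$. It is closed under composition, so it is a group. From any reachable state, appending the word in (1) to all four words leads to $(K;q)$ for some $q\in\mathcal Q$. From there, $q^{-1}$ leads back to $\sigma_1$. So the chain is irreducible.

Let $q=(p_{00},p_{01},p_{10},p_{11})\in\mathcal Q$ come from a square of length $l$. By reusing the parts of this square, we see that
$$q_0=(p_{00},p_{00},p_{00},p_{00}),\quad q_1=(p_{00},p_{01},p_{00},p_{01}),\quad q_2=(p_{00},p_{00},p_{10},p_{10})$$
also come from squares of length $l$. Moreover,
$$q_0\,q_2^{-1}\,q\,q_1^{-1}=(1,\,1,\,1,\ p_{00}p_{10}^{-1}p_{11}p_{01}^{-1}).$$
With $e=r!$, inverses are $(e-1)$th powers. So this quadruple is reached in $2el$ steps, and so is the identity $q_0^{2e}$.

Every defect arises in this way. It follows that for every $g\in\Gamma(K,J)$, the states $\sigma_g=(K;1,1,1,g)$ and $\sigma_1$ can be reached from $\sigma_1$ in the same number of steps. They therefore lie in the same cyclic class, and the laws at time $k$ from these two starts differ by $O(2^{-c_0k})$ in total variation, for some $c_0>0$.

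Up to this error, we may thus apply a uniformly random $g\in\Gamma(K,J)$ before $w_{11}$ in (16). The state $s\cdot g$ is uniform on $O$, so the fourth factor averages to zero. There are finitely many marked frames, so the constants can be chosen uniformly. ∎

## Appendix B: Proof of Lemma 5

Put $\lambda=\|\chi\|$ and $\theta=D\lambda^{2/5}$. We may assume that $0<\theta\le1$. Let $G_t(b)=g_t(b)v_t\in[0,D]$. For each fixed value of $b$, Bayes' rule shows that $G_t(b)$ is a supermartingale with respect to $\Pi^t$. Put
$$U_t(a)=\mathbb E_b[\chi(a,b)G_t(b)],$$
where $b$ has its prior law. Then $|U_t|\le1$.

A message of Alice does not change the conditional law of $b$. So for odd $t$ we have $\mathbb E[\chi v_{t-1}\mid a,\Pi^t]=U_{t-1}(a)$. It therefore suffices to show that
$$\Pr\big(\exists t:\ f_t(a)\le D,\ |U_t(a)|>2\theta\big)\le2\theta.\tag{17}$$

Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first $t>\sigma_j$ with $\|G_t-G_{\sigma_j}\|_2>\theta$. A nonnegative submartingale $X$, sampled at two successive bounded stopping times, satisfies $\mathbb E(X'-X)^2\le\mathbb EX'^2-\mathbb EX^2$. Apply this to $D-G_t(b)$, average over $b$, and sum over $j$. It follows that the expected number of finite $\sigma_j$ is at most $1+D^2/\theta^2\le2D^2/\theta^2$.

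Let $\tilde a$ have the prior law of $a$ and be independent of $\Pi$. Since $\|U_t\|_2\le\lambda D$, each event $|U_{\sigma_j}(\tilde a)|>\theta$ has probability at most $\lambda^2D^2/\theta^2$ given $\Pi$. For $\sigma_j\le t<\sigma_{j+1}$ we have $|U_t-U_{\sigma_j}|\le\theta$ everywhere. Hence
$$\Pr\big(\exists t:\ |U_t(\tilde a)|>2\theta\big)\le2\lambda^2D^4/\theta^4.$$

The law of $(a,\Pi^t)$ has density $f_t(a)$ relative to the law of $(\tilde a,\Pi^t)$. Splitting the event in (17) according to the first $t$ at which it occurs, we find that its probability is at most $2\lambda^2D^5/\theta^4=2\theta$. ∎
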